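# A DIMENSION-FREE SUPERLINEAR RATE, WITHOUT STRICT COMPLEMENTARITY, FOR PROJECTED NEWTON AND BFGS METHODS ON STRONGLY CONVEX PROBLEMS WITH IDENTITY-PLUS-COMPACT HESSIAN

Claude

*Autonomous unpublished manuscript*

**RÉSUMÉ :** On minimise sous contraintes de borne une fonction fortement convexe, à hessien borné et lipschitzien, par une méthode projetée de Newton ou BFGS avec réinitialisation. On obtient une estimation globale de convergence superlinéaire. Elle fait intervenir les valeurs singulières de l'écart entre le hessien et l'identité, mais ni la dimension ni la complémentarité stricte.

**ABSTRACT :** We study a projected variable metric method for minimizing, under bound constraints, a strongly convex function with bounded and Lipschitz Hessian. No quadratic program is solved. The metric is either the Hessian or a BFGS matrix, reset when its spectrum leaves a sufficiently wide fixed interval. From any feasible point, $N$ iterations multiply the optimality gap by at most $(C(S_N+\Lambda)/N)^N$. Here $S_N$ is the sum of the $N$ largest squared singular values of the optimal Hessian minus the identity, $\Lambda$ is a logarithmic term which vanishes for quadratics, and $C$ is polynomial in the spectral bounds. Neither the dimension nor any complementarity margin appears. The estimate is sharp, up to the constant, for methods that leave binding variables fixed. For a regularized heat control problem it gives one superlinear bound valid on all meshes. We also remove strict complementarity from the superlinear convergence theorem of Bonnans for projected BFGS, with zero tolerances, uniformly positive definite and bounded metrics, and a sufficient decrease constant below $1/2$.

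## I - INTRODUCTION

The subject of this paper is the problem

$$(1.1)\qquad \text{Min } f(x),\qquad x\in X=\{x\in\mathbb R^n\ ;\ l\le x\le u\},$$

where $-\infty\le l_i<u_i\le+\infty$. Large instances come from the discretization of control problems. Second-order information is commonly used through

- recursive quadratic programming, in which each iteration is itself a bound constrained problem,
- projected variable metric methods (D.P. Bertsekas [1], J.F. Bonnans [2]), in which a linear system on the free variables is followed by a projection,
- primal-dual active set, or semismooth Newton, methods [7], which solve a similar linear system.

Bonnans [2] proved superlinear convergence of a projected Newton method without strict complementarity. For the BFGS metric he had to assume strict complementarity, so that Powell's unconstrained theory [15] applies once the binding set is found. He also observed, on a heat control problem, that the work measured in evaluations grows slowly with the number of time steps. These two matters are linked. As a mesh is refined, the smallest nonzero multiplier and the smallest nonzero distance to a bound usually tend to zero. An argument which waits for the binding set to be found then gives nothing uniform in the mesh.

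Later results on Newton methods at degenerate solutions [5], [11] are asymptotic and concern one fixed problem. In function space, local superlinear convergence is known under an $L^2\to L^p$ smoothing property [7], also with Broyden updates [12]. The closest result on mesh independence is due to Hintermüller and Ulbrich [8]. Under a strict complementarity assumption, they show that any prescribed *linear* rate holds on all fine meshes, in a small enough neighbourhood of the solution.

Much more is known without bounds. Compactness gives superlinear convergence of conjugate gradients [19] and of secant methods [6], and BFGS has explicit local [17] and global [9] rates. Explicit rates have been extended to linear equality constraints [20], where inequalities are left for future work, and to a regularized SR1 method which solves a proximal subproblem at each step [18].

We obtain such a rate under bounds, using linear systems only. Let $g$ and $H$ be the gradient and Hessian of $f$. Except in §VI we suppose that, for some $L\ge1$ and $M\ge0$,

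$$(1.2)\qquad L^{-1}I\preceq H(x)\preceq LI,\qquad \|H(x)-H(y)\|\le M|x-y|\qquad (x,y\in X).$$

Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Let $x^*$ be the solution and $x^k$ the iterates. For a matrix $Z$, let $S_N(Z)$ be the sum of the squares of its $N$ largest singular values (of all of them if $N\geq n$). Put

$$H^*=H(x^*),\quad K=H^*-I,\quad S_N=S_N(K),\quad \Delta_k=f(x^k)-f(x^*),\quad \Lambda=\log(1+M^2\Delta_0).$$

Our main result is that, for the Newton and BFGS versions of the algorithm of §II, from every $x^0\in X$ and for every $N\geq1$,

$$(1.3)\qquad \sum_{k=0}^{N-1}\frac{\Delta_{k+1}}{\Delta_k}\le C(S_N+\Lambda),\qquad\qquad \Delta_N\le\Big(\frac{C(S_N+\Lambda)}{N}\Big)^N\Delta_0 .$$

The constant $C$ is polynomial in a parameter $\beta\ge2L^2$ of the algorithm and depends on nothing else. If $\|K\|_F$, $L$ and $\Lambda$ are bounded over a family of problems, then one superlinear bound holds for the whole family, however degenerate the solutions are. By scaling the variables, $I$ may be replaced by any positive diagonal matrix.

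The proof differs from the usual one in two ways. First, we never identify the binding set. We show that the wrongly classified parts of the solution, taken at different scales, are almost orthogonal, so that $K$ cannot act strongly on many of them. Second, BFGS learns along the projected step, which is not the search direction, so the Dennis–Moré argument [4] does not apply directly. We show that $(B^k-H^*)(x^k-x^*)$ is small anyway, because the error is minus the sum of all later steps.

The algorithm is stated in §II, and §III contains the lemmas on almost orthogonal vectors. Estimate (1.3) is proved for Newton's metric in §IV and for BFGS in §V. In §VI we return to the algorithm of [2]. In §VII we show that (1.3) is sharp and apply it to a control problem.

## II - A PROJECTED VARIABLE METRIC METHOD WITH A CURVED PATH

Fix $\beta\ge 2L^2$. Except in §VI, the letter $C$ denotes numbers bounded by $c\beta^p$, where $c$ and $p$ are absolute constants. Let $P$ be the projection on $X$. Take $x\in X$, $g=g(x)$, and a symmetric matrix $B$ such that

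$$(2.1)\qquad \beta^{-1}I\preceq B\preceq\beta I .$$

Put $z=x-g$ and $\bar x=P(z)$. Split the indices into

$$F=\{i\ ;\ l_i<z_i<u_i\},\qquad A=\{1,\dots,n\}\setminus F .$$

This is the rule of [7]. Define $d$ and $\tilde d$ by

$$(2.2)\qquad d_A=\bar x_A-x_A,\quad B_{FF}d_F=-g_F,\qquad \tilde d_A=0,\quad B_{FF}\tilde d_F=-B_{FA}d_A ,$$

and put

$$(2.3)\qquad x(t)=P(x+td+t^2\tilde d),\qquad \gamma=-g^\top d .$$

As in [1], [2], the direction $d$ ignores the coupling between $A$ and $F$. The term $\tilde d$ restores it at $t=1$, in the manner of the arc search of Mayne and Polak [13].

**Alg**

1° Choose $x^0\in X$ and set $k=0$.

2° If $P(x^k-g(x^k))=x^k$, stop. Otherwise choose $B^k$ satisfying (2.1) and form the path $x^k(t)$ and the number $\gamma_k$ by (2.3).

3° Try $t=1,\frac12,\frac14,\dots$ until $f(x^k(t))\le f(x^k)-t\gamma_k/4$. Let $x^{k+1}$ be the tried point with the lowest value of $f$. Increase $k$ by one and go to 2°. □

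If the algorithm stops, then $x^k=x^*$. In that case all sums run over the iterations performed, and later values of $\Delta_N$ are zero. We write $e=x-x^*$ and $e^k=x^k-x^*$. By (1.2), $|e^k|^2\le2L\Delta_k$.

**Proposition 2.1.** Step 3° ends after $O(\log\beta)$ trials. There is $q\in\,]0,1[$, with $1/(1-q)\le C$, such that

$$(2.4)\qquad \Delta_{k+1}\le q^2\Delta_k,\qquad f(x^{k+1})\le f(x^k(1)).\qquad □$$

**Proof**

We drop the index $k$. If $i\in A$ and $z_i\le l_i$, then $g_i\ge x_i-l_i=-d_i\ge0$ and $e_i\le-d_i$. The case of an upper bound is symmetric. Hence

$$-g_id_i\ge d_i^2,\qquad g_ie_i\le-g_id_i\qquad(i\in A).$$

Since $\gamma=-g_A^\top d_A+g_F^\top B_{FF}^{-1}g_F$, the quantities $|d|^2$, $|\tilde d|^2$ and $|g_F|^2$ are at most $C\gamma$. Strong convexity gives

$$(2.5)\qquad \Delta\le g^\top e-\frac{|e|^2}{2L}\le-g_A^\top d_A+\frac L2|g_F|^2\le C\gamma .$$

Let $0\le t\le1$, $p=td+t^2\tilde d$ and $\xi=x(t)-x$. For $i\in A$ we have $\xi_i=p_i$. For $i\in F$ the point $x_i-g_i$ lies in $[l_i,u_i]$, so the projection inequality gives $(\xi_i-p_i)(g_i+\xi_i)\le0$. Therefore

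$$g_i(\xi_i-p_i)\le\xi_i(p_i-\xi_i)\le p_i^2/4 .$$

As $|\xi|\le|p|$ and $g^\top p=-t\gamma+t^2g_F^\top\tilde d_F$, we obtain

$$f(x(t))\le f(x)+g^\top p+\Big(\frac14+\frac L2\Big)|p|^2\le f(x)-t\gamma+Ct^2\gamma .$$

So the search stops with $t\ge1/C$, and $f$ decreases by at least $\gamma/C$. With (2.5) this proves the first inequality of (2.4). The second holds because $t=1$ is tried. □

From now on the line search is used only through (2.4).

## III - TWO FAMILIES OF ALMOST ORTHOGONAL VECTORS

We say that vectors $p_k$ have *Bessel bound* $\Gamma$ if $\sum_k(\phi^\top p_k)^2\le\Gamma|\phi|^2$ for all $\phi$. Equivalently, their Gram matrix has norm at most $\Gamma$.

**Lemma 3.1.** If at most $N$ vectors $p_k$ have Bessel bound $\Gamma$, then $\sum_k|Zp_k|^2\le\Gamma S_N(Z)$ for every matrix $Z$. □

**Proof**

Let $\Pi$ be the orthogonal projector on their span. Then $\sum p_kp_k^\top\preceq\Gamma\Pi$, so the sum is at most $\Gamma\operatorname{tr}(\Pi Z^\top Z\Pi)$. Since $\Pi$ has rank at most $N$, Ky Fan's maximum principle concludes. □

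In the next two lemmas, $\delta_k$ is a positive sequence with $\delta_{k+1}\le q\delta_k$, where $0<q<1$. A *restriction* of a vector is obtained by setting some of its components to zero.

**Lemma 3.2.** Let $r^k$, for $k$ in a set of at most $N$ indices, be restrictions of one fixed vector. Suppose that

$$(3.1)\qquad |r^k|^2\le\delta_k|Zr^k|+\delta_k\eta_k|r^k| .$$

Then

$$\sum_k\frac{|r^k|^2}{\delta_k^2}\le\frac8{1-q^2}\Big(5S_N(Z)+\sum_k\eta_k^2\Big).\qquad □$$

**Proof**

Discard the zero vectors. For $j\in\mathbb Z$, let the group $j$ consist of the indices with $2^j\le|r^k|<2^{j+1}$. If it is not empty, let $m$ be its last index and put $p_j=r^m/|r^m|$. In this group $|r^k|\le2|r^m|$ and $1/\delta_k\le q^{m-k}/\delta_m$. With (3.1), the contribution of the group is at most

$$\frac4{1-q^2}\,\frac{|r^m|^2}{\delta_m^2}\le\frac8{1-q^2}\big(|Zp_j|^2+\eta_m^2\big).$$

Two restrictions $r,r'$ of the same vector satisfy $0\le r^\top r'\le|r'|^2$. For $j'<j$ this gives $0\le p_j^\top p_{j'}\le2^{j'+1-j}$. The rows of the Gram matrix of the $p_j$ therefore have sums at most $5$, which is a Bessel bound. Apply Lemma 3.1. □

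**Lemma 3.3.** For $k\ge j$, let $\epsilon_k$ be vectors with $|\epsilon_k|\le\delta_k$, and let $v_k$ be unit vectors such that $\epsilon_{k+1}-\epsilon_k$ is a multiple of $v_k$. Put $Q_k=I-v_kv_k^\top$. Let $j\le m<j+N$ and suppose that

$$E_j=Z+R_j,\qquad E_{k+1}=Q_kE_kQ_k+R_{k+1}\quad(j\le k<m).$$

Then

$$\Big(\sum_{k=j}^m\frac{|E_k\epsilon_k|^2}{\delta_k^2}\Big)^{1/2}\le\frac1{1-q}\Big(S_N(Z)^{1/2}+\sum_{k=j}^m\|R_k\|_F\Big).\qquad □$$

**Proof**

Put $\Pi_{ik}=Q_iQ_{i+1}\cdots Q_{k-1}$, with $\Pi_{ii}=I$. These matrices have norm at most one, and

$$E_k=\Pi_{jk}^\top Z\Pi_{jk}+\sum_{i=j}^k\Pi_{ik}^\top R_i\Pi_{ik}.$$

By Minkowski's inequality and Lemma 3.1, it suffices to prove the following: for fixed $i$, the vectors $\Pi_{ik}\epsilon_k/\delta_k$, $k\ge i$, have Bessel bound $(1-q)^{-2}$.

Given $\phi$, put $\phi_k=\Pi_{ik}^\top\phi$ and $\tau_k=v_k^\top\phi_k$. Then $\phi_{k+1}=\phi_k-\tau_kv_k$, so $|\phi_k|^2-|\phi_{k+1}|^2=\tau_k^2$ and $\sum\tau_k^2\le|\phi|^2$. Since $\phi_{k+1}$ is orthogonal to $v_k$,

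$$\phi_{k+1}^\top\epsilon_{k+1}=\phi_{k+1}^\top\epsilon_k=\phi_k^\top\epsilon_k-\tau_k\,v_k^\top\epsilon_k .$$

We sum this relation and use $\epsilon_k\to0$:

$$|\phi^\top\Pi_{ik}\epsilon_k|=\Big|\sum_{h\ge k}\tau_h\,v_h^\top\epsilon_h\Big|\le\delta_k\sum_{h\ge k}q^{h-k}|\tau_h| .$$

Convolution with the sequence $(q^h)_{h\ge0}$ has norm at most $1/(1-q)$ on $\ell^2$. This gives the Bessel bound. □

**Remark 3.1.** The bound on $\sum\tau_k^2$ is classical for Kaczmarz's method [10]. Lemma 3.2 plays a role similar to that of Radzik's argument [16] for Newton's method on piecewise linear functions of one variable. □

## IV - THE PROJECTED NEWTON METHOD

We first bound the contraction factors for an arbitrary choice of the metrics.

**Proposition 4.1.** Let the iterates be generated by Alg. For $0\le j<N$,

$$(4.1)\qquad \sum_{k=j}^{N-1}\frac{\Delta_{k+1}}{\Delta_k}\le C\Big(S_N+M^2\Delta_j+\sum_{k=j}^{N-1}\frac{|(B^k-H^*)e^k|^2}{\Delta_k}\Big).\qquad □$$

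**Proof**

We consider one iteration and drop its index. Put $g^*=g(x^*)$ and $z^*=x^*-g^*$, so that $x^*=P(z^*)$. Write

$$g=g^*+H^*e+w,\qquad |w|\le\tfrac12M|e|^2\le LM\Delta .$$

Then

$$(4.2)\qquad z-z^*=-Ke-w .$$

Three vectors measure the errors of classification:

- $a^-$, the restriction of $l-x^*$ to $\{i\ ;\ z_i\le l_i\}$,
- $a^+$, the restriction of $u-x^*$ to $\{i\ ;\ z_i\ge u_i\}$,
- $b$, the restriction of $g^*$ to $\{i\ ;\ \bar x_i\ne x_i^*\}$.

Infinite bounds never enter these restrictions. A degenerate index, that is one with $x_i^*$ at a bound and $g_i^*=0$, contributes nothing whether it is declared free or fixed at that bound.

(i) *The unit step.* Put $\hat e=e+d+\tilde d$. By (2.2), $\hat e_A=(a^-+a^+)_A$ and $(B(d+\tilde d))_F=-g_F$. If $i\in F$ and $g_i^*\ne0$, then $x_i^*$ is at a bound while $\bar x_i$ is not. Hence $g_F^*=b_F$, and

$$B_{FF}\hat e_F=\big((B-H^*)e-w-b\big)_F-B_{FA}\hat e_A .$$

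It follows that

$$|\hat e|\le C\big(|(B-H^*)e|+|w|+|a^-|+|a^+|+|b|\big).$$

Since $x(1)=P(x^*+\hat e)$, we have $|x(1)-x^*|\le|\hat e|$. If $g_i^*\ne0$ and $b_i=0$, then $\bar x_i=x_i^*$ is a bound, so $i\in A$ and $x_i(1)=x_i^*$. Therefore

$$f(x(1))-f(x^*)\le g^{*\top}(x(1)-x^*)+\tfrac L2|\hat e|^2\le|b|\,|\hat e|+\tfrac L2|\hat e|^2,$$

and so

$$(4.3)\qquad f(x(1))-f(x^*)\le C\big(|(B-H^*)e|^2+M^2\Delta^2+|a^-|^2+|a^+|^2+|b|^2\big).$$

(ii) *The errors of classification.* Let $r$ be one of $a^-,a^+,b$. We claim that

$$(4.4)\qquad r_i^2\le r_i(z_i-z_i^*)\qquad\text{for all } i.$$

For $a^\pm$, a nonzero component equals $P(z)_i-P(z^*)_i$, and (4.4) holds because projection on an interval is nondecreasing and nonexpansive. If $b_i>0$, then $x_i^*=l_i$ and $z_i^*=l_i-b_i$. Moreover $\bar x_i\ne l_i$ gives $z_i>l_i$, hence $z_i-z_i^*>b_i$. The case $b_i<0$ is symmetric.

We sum (4.4), and use (4.2) and the symmetry of $K$:

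$$|r|^2\le|e|\,|Kr|+|w|\,|r| .$$

As $k$ varies, each of $a^-,a^+,b$ runs through restrictions of one fixed vector. Lemma 3.2 applies to each of them, with $\delta_k=\sqrt{\Delta_k}$, $Z=\sqrt{2L}\,K$ and $\eta_k=LM\sqrt{\Delta_k}$. Using (2.4), it gives

$$\sum_{k=j}^{N-1}\frac{|r^k|^2}{\Delta_k}\le C(S_N+M^2\Delta_j).$$

By (2.4), the left side of (4.3) is at least $\Delta_{k+1}$. Dividing (4.3) by $\Delta_k$ and summing proves (4.1). □

Let $C_0\ge1$ be a number of type $C$. Any value will do in this section, and one will be chosen in §V. Let $k_0$ be the first index such that $M^2\Delta_{k_0}\le1/C_0$. Then

$$(4.5)\qquad k_0+M^2\Delta_{k_0}\le C\Lambda .$$

Indeed, $M^2\Delta_{k_0}\le\min(1,M^2\Delta_0)\le2\Lambda$. If $k_0>0$, then $\Lambda\ge1/(2C_0)$, and (2.4) gives

$$k_0\le1+\frac{\log(C_0M^2\Delta_0)}{1-q}\le C(1+\Lambda)\le C\Lambda .$$

**Theorem 4.1.** Suppose that (1.2) holds, and run Alg with $B^k=H(x^k)$ from any $x^0\in X$. Then (1.3) holds for all $N\ge1$, with $C$ polynomial in $L$. □

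**Proof**

We may take $\beta=2L^2$. The terms with $k<k_0$ contribute at most $k_0$ to the sum in (1.3). For the others we use (4.1) with $j=k_0$. Since $|(B^k-H^*)e^k|\le M|e^k|^2\le2LM\Delta_k$, the last sum in (4.1) is at most $CM^2\Delta_{k_0}$. So (4.5) gives the first inequality of (1.3). The second follows from the arithmetic-geometric mean inequality. □

## V - THE PROJECTED BFGS METHOD

Put $s^k=x^{k+1}-x^k$ and $y^k=g(x^{k+1})-g(x^k)$. Omitting the index $k$, the BFGS update of $B=B^k$ is

$$(5.1)\qquad B^+=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{y^\top s}.$$

We define the metrics by

$$(5.2)\qquad B^0=I,\qquad B^{k+1}=\begin{cases}B^+&\text{if } B^+\text{ satisfies (2.1)},\\ I&\text{otherwise (a reset).}\end{cases}$$

The matrix $B^k-I$ has rank at most $2k$. The test in (5.2) and the systems (2.2) thus reduce to problems of order $O(k)$.

We have $y^k=G_ks^k$, where $G_k=\int_0^1H(x^k+ts^k)\,dt$. Put

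$$(5.3)\qquad \omega_k=L\|G_k-H^*\|\le LM\max(|e^k|,|e^{k+1}|).$$

We also use the notation

$$\epsilon_k=H^{*1/2}e^k,\qquad v_k=\frac{H^{*1/2}s^k}{|H^{*1/2}s^k|},\qquad Q_k=I-v_kv_k^\top,\qquad E(B)=H^{*1/2}B^{-1}H^{*1/2}-I .$$

Note that $E(I)=K$ and

$$(5.4)\qquad (B-H^*)e^k=-BH^{*-1/2}E(B)\,\epsilon_k .$$

The next lemma is a form of the classical bounded deterioration property [4], [17].

**Lemma 5.1.**

(i) If $\lambda^{-1}H^*\preceq B\preceq\lambda H^*$, then $B^+$ satisfies the same inequalities with $\lambda(1+\omega_k)^2$ in place of $\lambda$.

(ii) If $B$ satisfies (2.1) and $\omega_k\le1$, then $E(B^+)=Q_kE(B)Q_k+R$ with $\|R\|_F\le C\omega_k$. □

**Proof**

We drop the index. The inverse form of (5.1) is

$$(B^+)^{-1}=\Big(I-\frac{sy^\top}{y^\top s}\Big)B^{-1}\Big(I-\frac{ys^\top}{y^\top s}\Big)+\frac{ss^\top}{y^\top s}.$$

(i) Both $G$ and $H^*$ are at least $L^{-1}I$, so each is at most $1+\omega$ times the other. Hence $W=G^{1/2}B^{-1}G^{1/2}$ has its spectrum in $[1/\lambda',\lambda']$, where $\lambda'=\lambda(1+\omega)$. With $p=G^{1/2}s/|G^{1/2}s|$, the update changes $W$ into

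$$(I-pp^\top)W(I-pp^\top)+pp^\top ,$$

whose spectrum lies in the same interval. Going back from $G$ to $H^*$ costs another factor $1+\omega$.

(ii) Now let $W=I+E(B)$, $\tilde G=H^{*-1/2}GH^{*-1/2}$, $\nu=v^\top\tilde Gv$ and $\xi=Q\tilde Gv/\nu$. We have $\|\tilde G-I\|\le\omega$ and $(1+\omega)^{-1}\le\nu\le1+\omega$. So $|\xi|\le2\omega$ and $|1/\nu-1|\le\omega$. The inverse formula reads

$$I+E(B^+)=(Q-v\xi^\top)W(Q-\xi v^\top)+vv^\top/\nu .$$

Thus

$$R=-v\xi^\top WQ-QW\xi v^\top+(\xi^\top W\xi+1/\nu-1)\,vv^\top .$$

Since $\|W\|\le L\beta$, the bound follows. □

**Theorem 5.1.** Suppose that (1.2) holds and that $\beta\ge2L^2$. Run Alg with the metrics (5.2) from any $x^0\in X$. Then (1.3) holds for all $N\ge1$, with $C$ polynomial in $\beta$. At most one reset occurs after the first $C\Lambda$ iterations, and none occurs if $f$ is quadratic. □

**Proof**

By (5.3) and (2.4),

$$\Omega:=\sum_{k\ge k_0}\omega_k\le CM\sqrt{\Delta_{k_0}},$$

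with a constant which does not involve $C_0$. We choose $C_0$ so that $\Omega\le1/3$. By (4.5), we also have $\Omega^2\le C\Lambda$.

Suppose that $B^j=I$ for some $j\ge k_0$. Apply Lemma 5.1 (i) repeatedly, starting from $\lambda=L$. All later updates satisfy its inequalities with $\lambda=Le^{2/3}<2L$. Their spectra lie in $[1/(2L^2),2L^2]$, so no further reset occurs. If $f$ is quadratic we may take $M=0$, and then $k_0=0$. This proves the statements on resets.

The indices $k_0\le k<N$ therefore form at most two intervals inside which there is no reset. Let $[j,m]$ be one of them. Either $B^j=I$, or $j=k_0$ and $B^j-I$ has rank at most $2k_0$. In both cases

$$E(B^j)=K+R_j,\qquad R_j=H^{*1/2}\big((B^j)^{-1}-I\big)H^{*1/2},\qquad \|R_j\|_F\le L\beta\sqrt{2k_0}.$$

We apply Lemma 3.3 with $E_k=E(B^k)$, $Z=K$ and $\delta_k=L\sqrt{2\Delta_k}$. (If the algorithm stops, we continue with $\epsilon_k=0$, arbitrary $v_k$ and $\delta_k=q\delta_{k-1}$.) By Lemma 5.1 (ii), the other matrices $R_k$ have Frobenius norms summing to at most $C\Omega$. With (5.4) and (4.5) we obtain

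$$\sum_{k=j}^m\frac{|(B^k-H^*)e^k|^2}{\Delta_k}\le C(S_N+k_0+\Omega^2)\le C(S_N+\Lambda).$$

We insert this in (4.1), written from the index $k_0$, and conclude as in Theorem 4.1. □

The resets can be dispensed with, at the price of a larger constant.

**Corollary 5.1.** Suppose that (1.2) holds. Take $B^0=I$ and always $B^{k+1}=B^+$. Let $x^{k+1}$ be the better of the points $x^k(1)$ and $P(x^k-g(x^k)/L)$. Then (1.3) holds with a constant depending only on $L$ and $M^2\Delta_0$. □

**Proof**

The second point minimizes over $X$ the majorant $f(x)+g^\top(y-x)+\frac L2|y-x|^2$ of $f(y)$. Taking $y=x-L^{-2}e$ shows that $\Delta_{k+1}\le(1-L^{-2})\Delta_k$. So (2.4) holds whatever the metrics are. By (5.3), $\sum_{k\ge0}\omega_k$ is at most a number $\bar\Omega$ depending only on $L$ and $M^2\Delta_0$. By Lemma 5.1 (i), all the $B^k$ satisfy (2.1) with $\beta=2L^2e^{2\bar\Omega}$. The proofs of Proposition 4.1 and Theorem 5.1 apply with this $\beta$. □

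**Remark 5.1.** Since $S_N\le\|K\|_F^2$, the series $\sum\Delta_{k+1}/\Delta_k$ converges. In particular the values converge Q-superlinearly. □

**Remark 5.2.** The proofs of (1.3) use only pointwise inequalities and Hilbert space arguments. They apply unchanged to pointwise bounds in a space $L^2$ when $K$ is compact. The bound is then superlinear because $S_N/N\to0$, and no $L^p$ smoothing is needed. □

## VI - THE ALGORITHM OF BONNANS AT A DEGENERATE SOLUTION

Lemma 3.3 also applies to the algorithm of [2, §5], taken with zero tolerances $\varepsilon=\bar\varepsilon=0$. Here $X=\mathbb R^n_+$ and $f$ need not be convex.

We recall this algorithm. Variables with $x_i=0$ and $g_i>0$ do not move, and we put $d_i=0$ for them. On the set $F$ of the other variables, $d_F=-B_{FF}^{-1}g_F$. Let $h(t)=f(P(x+td))$, and let $h'$ be its right derivative. The step satisfies

$$(6.1)\qquad h(t)\le h(0)+C_1th'(0),\qquad h'(t)\ge C_2h'(0),\qquad 0<C_1<C_2<1,$$

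and $t=1$ is taken whenever it is admissible. The update is (5.1) with Powell's damping. That is, if $y^\top s\le0.2\,s^\top Bs$, then $y$ is replaced by

$$\hat y=\theta y+(1-\theta)Bs,\qquad \theta=\frac{0.8\,s^\top Bs}{s^\top Bs-y^\top s}.$$

**Theorem 6.1.** Suppose that $f$ has a locally Lipschitz Hessian, that $C_1<1/2$, and that the eigenvalues of the $B^k$ stay in a compact subset of $]0,+\infty[$. Suppose that the algorithm generates an infinite sequence converging to $x^*$, and that $H(x^*)$ is positive definite on $\{v\ ;\ v_ig_i(x^*)=0\text{ for all }i\}$. Then $|e^{k+1}|=o(|e^k|)$, whether or not strict complementarity holds. □

**Proof**

In this proof $c$ and $C$ are positive constants independent of $k$, and $k$ is large. We use two results of [2]. By its Proposition 2.1, $h'(0)\le-g_F^\top B_{FF}^{-1}g_F$. By its Proposition 2.3, $x^*$ is a Kuhn–Tucker point, and the variables with $g_i(x^*)>0$ are eventually zero.

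We delete these variables. The remaining block of $B^k$ obeys the same update formula. So we may assume that $g(x^*)=0$, that $H^*\succ0$, and that (1.2) holds near $x^*$. If $x_i^k=0$ then $x_i^*=0$. Hence $e^k$ vanishes outside $F$, and $c|e^k|^2\le g^\top e^k=g_F^\top e_F^k$. It follows that $|g_F|$, $|d|$, $\sqrt{\Delta_k}$ and $\sqrt{-h'(0)}$ are all of the exact order of $|e^k|$.

(i) *Linear convergence.* Suppose that $\Delta_{k+n+1}\ge(1-\eta)\Delta_k$ for a small $\eta>0$. For $k\le j\le k+n$, the first condition in (6.1) gives $t_j\le C\eta$. During these iterations the gradient varies by at most $C\eta|e^k|$. Let $D_j$ be the set of variables which reach their bound at step $j$ from a positive value. The second condition in (6.1) gives

$$c|e^k|^2\le h_j'(t_j)-h_j'(0)\le C\eta|e^k|^2+\sum_{i\in D_j}g_i(x^j)\,|d_i^j| .$$

The constants do not depend on $\eta$. If $\eta$ is small enough, some $i\in D_j$ has $g_i(x^j)\ge c|e^k|$, and this derivative stays positive up to the index $k+n+1$. This variable then stays at zero and belongs to no later set $D_{j'}$ with $j'\le k+n$. We obtain $n+1$ distinct variables, which is impossible.

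So $\Delta_{k+n+1}\le(1-\eta)\Delta_k$ for a fixed $\eta>0$. As $\Delta_k$ decreases, $|e^j|\le Cq^{j-k}|e^k|$ for $j\ge k$, with some $q<1$. In particular $\sum\omega_k<\infty$.

(ii) *Damping stops.* We use the function $\psi(B)=\operatorname{tr}B-\log\det B\ge0$ of [3], in coordinates where $H^*=I$. Scale the pair $(s,y)$ so that $|s|=1$. Then $y=s+O(\omega_k)$. Put $\rho=s^\top Bs$, and write $\hat y=y$ when there is no damping. The update changes $\psi$ by

$$-\frac{|Bs|^2}{\rho}+\frac{|\hat y|^2}{\hat y^\top s}-\log\frac{\hat y^\top s}{\rho},\qquad\text{where }\ \frac{|Bs|^2}\rho\ge\rho .$$

Without damping, this is at most $1-\rho+\log\rho+O(\omega_k)\le O(\omega_k)$. With damping, $\hat y^\top s=\rho/5$, $\theta\in[0.8,1]$ and $\rho\ge5-O(\omega_k)$. The function $|\hat y|^2/\hat y^\top s$ is convex on $\{\hat y^\top s>0\}$, so the change is at most

$$\theta(1-\rho)+\log5+O(\omega_k)<-1 .$$

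Damping therefore occurs only finitely often.

(iii) *The unit step.* Put $\delta_k=\sup_{j\ge k}q^{k-j}|\epsilon_j|$. Then $\delta_{k+1}\le q\delta_k$ and $|\epsilon_k|\le\delta_k\le C|e^k|$. Lemmas 5.1 (ii) and 3.3 show that $\sum|E(B^k)\epsilon_k|^2/\delta_k^2<\infty$. By (5.4), $(B^k-H^*)e^k=o(|e^k|)$.

We drop the index $k$. Since $e$ vanishes outside $F$, we get $B_{FF}e_F=g_F+o(|e|)$. Thus $d=-e+o(|e|)$ and $P(x+d)-x^*=o(|e|)$. A component of $d$ blocked at $t=0$ has $e_i=0$, so it is $o(|e|)$. Consequently

$$h'(0)=-e^\top H^*e+o(|e|^2),\qquad h(1)-h(0)=-\tfrac12e^\top H^*e+o(|e|^2),\qquad h'(1)=o(|e|^2).$$

As $C_1<1/2$, the step $t=1$ is eventually admissible, and the theorem follows. □

## VII - SHARPNESS AND A CONTROL PROBLEM

Without constraints, Newton's method solves a quadratic problem in one step. With bounds it may need the whole of the estimate (1.3). The example adapts the usual tridiagonal one [14].

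**Proposition 7.1.** Let $N\ge1$ and $0<S\le N/8$. There is a quadratic problem on $\mathbb R_+^{N+1}$, with $L=2$ and $\|K\|_F^2=S$, which has the following property. Every feasible sequence starting at $0$, in which no variable with $x_i^k=0$ and $g_i(x^k)>0$ moves at step $k$, satisfies

$$\Delta_N\ge\frac15\Big(\frac S{2N}\Big)^N\Delta_0 .\qquad □$$

**Proof**

Let $\sigma=\sqrt{S/(2N)}\le1/4$. Let $K$ have the entries $-\sigma$ on the two diagonals adjacent to the main one, and zeros elsewhere. For $\zeta>0$ put

$$f(x)=\tfrac12x^\top(I+K)x-x_1+\zeta\sum_{i\ge2}x_i .$$

If $x^k$ is supported on the first $k$ variables, then $g_i(x^k)=\zeta$ for $i\ge k+2$. By induction, the last component of $x^N$ is zero.

For $\zeta=0$ the solution is the first column of $\sum_m(-K)^m$. This column is nonnegative and its last component is at least $\sigma^N$. By continuity, for small $\zeta$,

$$\Delta_N\ge\tfrac14(x^*_{N+1})^2\ge\tfrac15\sigma^{2N}.$$

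Finally $\Delta_0\le\max(x_1-|x|^2/4)=1$. □

This applies to Alg and to the methods of [1], [2], with any metric. Thus BFGS attains, up to the constant $C$, the best rate in terms of $\|K\|_F$ that these methods can have even with exact Hessians.

We turn to the control problem of [2, §6], with a Tikhonov term added. The state solves the heat equation on $]0,1[$ up to time $T$, with zero initial value, zero flux at $0$, and the control as flux at $1$. We use P1 elements on any grid, with an exact or lumped scalar product $(\cdot,\cdot)$, and $n$ implicit Euler steps of length $\tau=T/n$:

$$\frac1\tau(Y^m-Y^{m-1},\varphi)+\int_0^1(Y^m)'\varphi'=U_m\,\varphi(1)\quad\text{for all P1 functions }\varphi,\qquad Y^0=0 .$$

For $\alpha>0$ we minimize, under bounds on the $U_m$,

$$J=\tfrac12(Y^n-Y_d,\,Y^n-Y_d)+\tfrac\alpha2\,\tau\sum_mU_m^2 .$$

We take $x_m=\sqrt\tau\,U_m$ and $f=J/\alpha$.

**Corollary 7.1.** Let $L=1+(T+1/6)/\alpha$ and $\beta=2L^2$. For this problem, the Newton and BFGS versions of Alg satisfy $\Delta_N\le(C/N)^N\Delta_0$, with $C$ polynomial in $L$. The same $C$ serves for all time steps, space grids, targets, bounds and feasible starting points. No reset occurs. □

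**Proof**

Let $(\lambda_j,\varphi_j)$ be the orthonormal eigenpairs of the discrete Neumann Laplacian, with $\lambda_0=0$ and $\varphi_0=1$. Then

$$(Y^n,\varphi_j)=\sqrt\tau\,\varphi_j(1)\sum_{m=1}^n(1+\tau\lambda_j)^{-(n-m+1)}x_m .$$

Hence $K\succeq0$ and

$$\alpha\operatorname{tr}K=\sum_j\varphi_j(1)^2\,\tau\sum_{m=1}^n(1+\tau\lambda_j)^{-2m}\le T+\frac12\sum_{j\ge1}\frac{\varphi_j(1)^2}{\lambda_j}.$$

For $j\ge1$ the function $\varphi_j$ has mean zero, so $\varphi_j(1)=\int_0^1\xi\,\varphi_j'(\xi)\,d\xi$. The functions $\varphi_j'/\sqrt{\lambda_j}$ are orthonormal in $L^2(0,1)$. By Bessel's inequality the last sum is at most $\int_0^1\xi^2d\xi=1/3$.

Thus $\|K\|\le\|K\|_F\le\operatorname{tr}K\le L-1$, and (1.2) holds with $M=0$. Apply Theorems 4.1 and 5.1. □

## VIII - CONCLUSION

For strongly convex problems satisfying (1.2), a projected variable metric method has a global superlinear rate which needs neither quadratic subproblems nor identification of the binding set. The singular values of $H^*-I$ control both the errors in the choice of the free variables and the errors of the BFGS matrix. This gives a rate independent of the mesh whenever these singular values decay uniformly and the other constants stay bounded.

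Two limitations remain. We have not optimized the polynomial $C$, and it is too large to predict actual iteration counts. Also, (1.3) uses strong convexity, so Corollary 7.1 does not cover the unregularized bang-bang case $\alpha=0$ computed in [2].

## REFERENCES

[1] BERTSEKAS D.P. (1982). Projected Newton methods for optimization problems with simple constraints. SIAM J. Control Optim. 20, pp. 221-246.

[2] BONNANS J.F. (1983). A variant of a projected variable metric method for bound constrained optimization problems. INRIA Research Report 242.

[3] BYRD R.H. - NOCEDAL J. (1989). A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. 26, pp. 727-739.

[4] DENNIS J.E. - MORÉ J.J. (1977). Quasi-Newton methods, motivation and theory. SIAM Review 19, pp. 46-89.

[5] FACCHINEI F. - LUCIDI S. - PALAGI L. (2002). A truncated Newton algorithm for large scale box constrained optimization. SIAM J. Optim. 12, pp. 1100-1125.

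[6] GRIEWANK A. (1987). The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. SIAM J. Numer. Anal. 24, pp. 684-705.

[7] HINTERMÜLLER M. - ITO K. - KUNISCH K. (2002). The primal-dual active set strategy as a semismooth Newton method. SIAM J. Optim. 13, pp. 865-888.

[8] HINTERMÜLLER M. - ULBRICH M. (2004). A mesh-independence result for semismooth Newton methods. Math. Programming 101, pp. 151-184.

[9] JIN Q. - JIANG R. - MOKHTARI A. (2024). Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search. Advances in Neural Information Processing Systems 37.

[10] KWAPIEŃ S. - MYCIELSKI J. (2001). On the Kaczmarz algorithm of approximation in infinite-dimensional spaces. Studia Math. 148, pp. 75-86.

[11] LIN C.-J. - MORÉ J.J. (1999). Newton's method for large bound-constrained optimization problems. SIAM J. Optim. 9, pp. 1100-1127.

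[12] MANNEL F. - RUND A. (2021). A hybrid semismooth quasi-Newton method for nonsmooth optimal control with PDEs. Optim. Eng. 22, pp. 2087-2125.

[13] MAYNE D.Q. - POLAK E. (1982). A superlinearly convergent algorithm for constrained optimization problems. Math. Programming Study 16, pp. 45-61.

[14] NESTEROV Y. (2004). Introductory lectures on convex optimization. Kluwer, Boston.

[15] POWELL M.J.D. (1976). Some global convergence properties of a variable metric algorithm for minimization without exact line searches. SIAM-AMS Proc. 9, pp. 53-72.

[16] RADZIK T. (1992). Newton's method for fractional combinatorial optimization. Proc. 33rd IEEE Symposium on Foundations of Computer Science, pp. 659-669.

[17] RODOMANOV A. - NESTEROV Y. (2022). Rates of superlinear convergence for classical quasi-Newton methods. Math. Programming 194, pp. 159-190.

[18] WANG S. - FADILI J. - OCHS P. (2024). Global non-asymptotic super-linear convergence rates of regularized proximal quasi-Newton methods on non-smooth composite problems. arXiv:2410.11676.

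[19] WINTHER R. (1980). Some superlinear convergence results for the conjugate gradient method. SIAM J. Numer. Anal. 17, pp. 14-17.

[20] Global complexity of quasi-Newton method for linear equality constrained problem. Preprint, arXiv:2612.40203.
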